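# A SHORT ANALYSIS OF HIGH-ORDER PROXIMAL-POINT METHODS WITH SEGMENT SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Nesterov's theorem that the inexact $p$th-order proximal-point method with segment search converges as $O(k^{-(3p+1)/2})$. The method and the constant in the estimate are unchanged, and no assumption is added. The original proof derives an implicit nonlinear recursion for the scaling coefficients $A_k$ and then solves it. We show that this recursion is unnecessary. The step-size equation bounds each increment of $A_k^{1/(p+1)}$ from below in terms of the decrease of the standard potential alone, and Jensen's inequality finishes the proof. We also shorten the proofs of the logarithmic bounds for the auxiliary search and for the second-order implementation with rate $O(k^{-5})$.

**Key words.** convex optimization, proximal-point operator, acceleration, potential function, second-order methods

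**AMS subject classification.** 90C25

## 1. Introduction

**Motivation.** In [12], Nesterov accelerated the $p$th-order proximal-point iteration by searching for the proximal center along a segment. His central result [12, Theorem 3.7] gives the rate $O(k^{-(3p+1)/2})$ for every differentiable convex function having a minimizer, even when the proximal points are inexact. The estimate holds at every iteration. The method needs neither the distance $R_0$ to the solution nor the total number of steps.

As usual, the residual after $k$ steps is at most $R_0^2/(2A_k)$, where $A_k=a_1+\dots+a_k$ is the sum of the step sizes. The difficulty is to show that $A_k$ grows quickly, since the step sizes depend on the gradients met along the way. In [12], one sums the increments of $A_k^{1/2}$ and minimizes the result under a constraint that itself involves $A_1,\dots,A_k$. This gives

$$
A_k\ \ge\ \theta\Big(\sum_{i=1}^k A_i^{\frac{p-1}{3p+1}}\Big)^{\frac{3p+1}{p+1}},\qquad k\ge1, \tag{1.1}
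$$

with a constant $\theta>0$, and a further lemma solves this recursion. The approach goes back to Monteiro and Svaiter [10]. Its variants appear for tensor methods [7], for composite problems [2], for methods without search [4], and in continuous time [8].

Shorter arguments are known for other methods. Adil, Bullins, Jambulapati, and Sidford [1, section 3] analyze a damped scheme of the type introduced in [4] by separating the iterations that increase $A_k$ from those that decrease a potential. The shortest proof of this kind that we know is due to Dorn [6, Lemma 2.2]. He prescribes the ratio $a_k/A_k^{p/(p+1)}$ on undamped steps, using the total number of steps and a bound for $R_0$. He then bounds the number of damped steps and sums the increments of $A_k^{1/(p+1)}$ over the others. That argument depends on the prescribed ratio and does not cover the method of [12].

We use the same power of $A_k$ as [6], together with the standard potential of accelerated proximal methods [5, 10]. Our observation is that nothing has to be prescribed. In the variable $s_k=a_kg_{k-1}$, where $g_{k-1}$ is the gradient size used by the method, Nesterov's step-size equation already reads

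$$
\frac{a_k}{A_k^{p/(p+1)}}=\mathrm{const}\cdot s_k^{-\frac{p-1}{p+1}},
$$

while the potential gives $\sum_k s_k^2\le R_0^2$. The coefficients $A_k$ occur neither in this sum nor on the right-hand side of the equation. Hence one application of Jensen's inequality suffices. There is no recursion to solve, no threshold to tune, and no counting of good and bad iterations.

**Contents.** Sections 2 and 3 contain the complete proof of [12, Theorem 3.7]. In section 2, we recall the method and reduce its three branches to one inequality. In section 3, we derive the rate.

The other two sections treat the cost of an iteration and are not needed for the rate. In section 4, we prove the bound of [12, Theorem 4.1] for the bisection, without estimating the distance from inexact proximal points to the solution. In section 5, we prove the bound of [12, Theorem 5.5] for the lower-level method. There, one estimate on a ball replaces Lemmas 5.1–5.4 of [12].

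**Notation and generalities.** Let $\mathbb E$ be a finite-dimensional Euclidean space, identified with its dual. This covers the norms $\langle Bx,x\rangle^{1/2}$ of [12], since we may take the inner product defined by $B$. The function $f:\mathbb E\to\mathbb R$ is convex and differentiable, $x^*$ is a minimizer, and $f^*=f(x^*)$. We fix $p\ge1$ and write

$$
q=\frac{p+1}{p},\qquad d_{p+1}(x)=\frac{\|x\|^{p+1}}{p+1},\qquad \ell_T(x)=f(T)+\langle\nabla f(T),x-T\rangle .
$$

By convexity, $\ell_T\le f$ for every $T\in\mathbb E$.

## 2. Inexact proximal steps with segment search

Fix $H>0$ and $\beta\in[0,\frac1p]$ with $\beta<1$. This includes the range $0\le\beta\le\frac3{3p+2}$ used in [12]. The acceptable proximal points with center $y$ form the set

$$
\mathcal A(y)=\Big\{T\in\mathbb E:\ \big\|\nabla f(T)+H\|T-y\|^{p-1}(T-y)\big\|\le\beta\|\nabla f(T)\|\Big\}. \tag{2.1}
$$

Put $\sigma=\frac12\big[\frac{1-\beta}H\big]^{1/p}$. We need only one property of these points. It is due to Nesterov [13], and we include a proof.

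**Lemma 2.1.** *If $T\in\mathcal A(y)$, then*

$$
\ell_T(y)\ \ge\ f(T)+2\sigma\|\nabla f(T)\|^q. \tag{2.2}
$$

*Proof.* Let $g=\|\nabla f(T)\|$ and $r=\|T-y\|$. We may assume $g>0$. By (2.1) and the triangle inequality, $\xi=\frac{Hr^p}{(1-\beta)g}\ge1$. Squaring the inequality in (2.1) and using the weighted arithmetic-geometric mean inequality, we get

$$
\langle\nabla f(T),y-T\rangle\ \ge\ \frac{(1-\beta^2)g^2+H^2r^{2p}}{2Hr^{p-1}}
= gr\Big(\frac{1+\beta}2\,\xi^{-1}+\frac{1-\beta}2\,\xi\Big)\ \ge\ gr\,\xi^{-\beta}.
$$

Since $r=2\sigma(\xi g)^{1/p}$, the last expression equals $2\sigma g^q\xi^{1/p-\beta}\ge2\sigma g^q$. $\square$

The following scheme is method (3.6) of [12] in our notation.

> **Inexact proximal-point method with segment search** (2.3)
>
> **Initialization.** Choose $x_0\in\mathbb E$. Put $A_0=0$ and $\psi_0(x)=\frac12\|x-x_0\|^2$.
>
> **Iteration $k\ge0$.**
>
> 1. Let $v_k$ be the minimizer of $\psi_k$, and let $u_k=v_k-x_k$.
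> 2. Take $T\in\mathcal A(x_k)$. If $\langle\nabla f(T),u_k\rangle\ge0$, put $\varphi_k=\ell_T$, $x_{k+1}=T$, $g_k=\|\nabla f(T)\|$, and go to step 5.
> 3. Take $T\in\mathcal A(v_k)$. If $\langle\nabla f(T),u_k\rangle\le0$, make the same assignments and go to step 5.
> 4. Find $0\le\tau_1\le\tau_2\le1$ and $T_j\in\mathcal A(y_j)$, where $y_j=x_k+\tau_ju_k$, such that the slopes $b_j=\langle\nabla f(T_j),u_k\rangle$ satisfy $b_1\le0\le b_2$, $b_1\ne b_2$, and
> $$\alpha(\tau_1-\tau_2)b_1\le\sigma g_k^q. \tag{2.4}$$
> Here $\alpha=\frac{b_2}{b_2-b_1}$ and $g_k=\big[\alpha\|\nabla f(T_1)\|^q+(1-\alpha)\|\nabla f(T_2)\|^q\big]^{1/q}$. Put $\varphi_k=\alpha\ell_{T_1}+(1-\alpha)\ell_{T_2}$ and $x_{k+1}=\alpha T_1+(1-\alpha)T_2$.
> 5. Let $a_{k+1}$ be the positive root of $a_{k+1}^2=\sigma(A_k+a_{k+1})\,g_k^{q-2}$.
> 6. Put $A_{k+1}=A_k+a_{k+1}$ and $\psi_{k+1}=\psi_k+a_{k+1}\varphi_k$.

As in [12], the rate is proved for any well-defined run of this method. An implementation of step 4 is given in section 4. If $g_k=0$, then $x_{k+1}$ is optimal and we stop, so below we assume $g_k>0$. Since the functions $\varphi_k$ are affine,

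$$
v_0=x_0,\qquad v_{k+1}=v_k-a_{k+1}\nabla\varphi_k. \tag{2.5}
$$

The next inequality is stated in [12, Lemma 3.3] for $y=x_k$. Having it on the whole segment, we never need to distinguish steps 2–4 in the proof of the rate.

**Lemma 2.2.** *We have $\varphi_k\le f$, $\|\nabla\varphi_k\|\le g_k$, and*

$$
\varphi_k(y)\ \ge\ f(x_{k+1})+\sigma g_k^q,\qquad y\in[x_k,v_k]. \tag{2.6}
$$

*Proof.* The first two claims follow from the convexity of $f$ and of $\|\cdot\|^q$. In steps 2 and 3, the sign test says that $\varphi_k=\ell_T$ attains its minimum over the segment at the proximal center. Thus (2.6) follows from (2.2).

In step 4, $\langle\nabla\varphi_k,u_k\rangle=\alpha b_1+(1-\alpha)b_2=0$. So $\varphi_k$ is constant on the segment, with value

$$
\begin{aligned}
\varphi_k(y_2)&=\alpha\ell_{T_1}(y_1)+(1-\alpha)\ell_{T_2}(y_2)-\alpha(\tau_1-\tau_2)b_1\\
&\overset{(2.2),(2.4)}{\ge}\alpha f(T_1)+(1-\alpha)f(T_2)+2\sigma g_k^q-\sigma g_k^q\ \ge\ f(x_{k+1})+\sigma g_k^q.\qquad\square
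\end{aligned}
$$

## 3. Rate of convergence

We come to the main statement, which is Theorem 3.7 of [12].

**Theorem 3.1.** *Let $\{x_k\}$ be generated by method (2.3), and let $R_0=\|x_0-x^*\|$. Then, for every $k\ge1$,*

$$
f(x_k)-f^*\ \le\ \frac{4^pHR_0^{p+1}}{1-\beta}\Big[1+\frac{2(k-1)}{p+1}\Big]^{-\frac{3p+1}2}. \tag{3.1}
$$

*Proof.* Define

$$
\delta_k=f(x_k)-f^*,\qquad \mathcal E_k=A_k\delta_k+\tfrac12\|v_k-x^*\|^2,\qquad s_{k+1}=a_{k+1}g_k.
$$

The equation in step 5 becomes

$$
s_{k+1}^2=\sigma A_{k+1}g_k^q. \tag{3.2}
$$

Since $\varphi_k\le f$, inequality (2.6) at the two ends of the segment gives

$$
\delta_{k+1}-\delta_k\le-\sigma g_k^q,\qquad \delta_{k+1}+\varphi_k(x^*)-\varphi_k(v_k)\le-\sigma g_k^q. \tag{3.3}
$$

Therefore,

$$
\begin{aligned}
\mathcal E_{k+1}-\mathcal E_k&\overset{(2.5)}{=}A_k(\delta_{k+1}-\delta_k)+a_{k+1}\big(\delta_{k+1}+\varphi_k(x^*)-\varphi_k(v_k)\big)+\tfrac12a_{k+1}^2\|\nabla\varphi_k\|^2\\
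&\overset{(3.3)}{\le}-\sigma A_{k+1}g_k^q+\tfrac12s_{k+1}^2\ \overset{(3.2)}{=}\ -\tfrac12s_{k+1}^2 .
\end{aligned}
$$

Summing, we obtain

$$
2A_k\delta_k+\|v_k-x^*\|^2+\sum_{i=1}^ks_i^2\ \le\ R_0^2. \tag{3.4}
$$

Now substitute $g_{i-1}=s_i/a_i$ in (3.2) and solve for $a_i$. With $\gamma=\frac{p-1}{2(p+1)}$, the result is

$$
t_i\overset{\rm def}{=}a_iA_i^{-\frac p{p+1}}=\sigma^{\frac p{p+1}}\,(s_i^2)^{-\gamma}. \tag{3.5}
$$

By concavity, $A_i^{1/(p+1)}-A_{i-1}^{1/(p+1)}\ge\frac{t_i}{p+1}$, and for $i=1$ this increment equals $t_1$. Take the weights $w_1=1$ and $w_i=\frac2{p+1}\le1$ for $2\le i\le k$. Their sum is $N=1+\frac{2(k-1)}{p+1}$. Jensen's inequality for the convex nonincreasing function $t\mapsto t^{-\gamma}$ yields

$$
2A_k^{\frac1{p+1}}\ \ge\ \sum_{i=1}^kw_it_i\ \overset{(3.5)}{\ge}\ \sigma^{\frac p{p+1}}N\Big(\frac1N\sum_{i=1}^kw_is_i^2\Big)^{-\gamma}\ \overset{(3.4)}{\ge}\ \sigma^{\frac p{p+1}}N^{1+\gamma}R_0^{-2\gamma}. \tag{3.6}
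$$

Raising this to the power $p+1$, we get $2^{p+1}A_k\ge\sigma^pN^{(3p+1)/2}R_0^{1-p}$. Hence

$$
\delta_k\ \overset{(3.4)}{\le}\ \frac{R_0^2}{2A_k}\ \le\ \Big(\frac2\sigma\Big)^pR_0^{p+1}N^{-\frac{3p+1}2}, \tag{3.7}
$$

and $(2/\sigma)^p=4^pH/(1-\beta)$. $\square$

*Remark 1.* The weights serve only to reproduce the exact form of (3.1). If all $w_i=1$, then (3.6) holds with $N=k$ and with $p+1$ in place of the leading factor $2$. This gives

$$
f(x_k)-f^*\ \le\ \frac{2^{p-1}(p+1)^{p+1}HR_0^{p+1}}{(1-\beta)\,k^{(3p+1)/2}},\qquad k\ge1 .
$$

As $k\to\infty$, this bound is smaller than (3.1) by the factor $\big(\frac{p+1}2\big)^{(p-1)/2}$.

*Remark 2.* The same proof covers the exact method (2.7) of [12]. There, $(x_{k+1},\tau_k)$ minimizes $f(x)+Hd_{p+1}(x-x_k-\tau u_k)$ over $\mathbb E\times[0,1]$. One takes $\varphi_k=\ell_{x_{k+1}}$ and $g_k=\|\nabla f(x_{k+1})\|$, and step 5 uses $\sigma=H^{-1/p}$. Let $y=x_k+\tau_ku_k$. Optimality in $x$ gives $\varphi_k(y)=f(x_{k+1})+\sigma g_k^q$. The derivative in $\tau$ then equals $\langle\nabla\varphi_k,u_k\rangle$, so $y$ minimizes $\varphi_k$ on the segment. Thus (2.6) holds, and (3.7) is the estimate of [12, Theorem 2.1], with its constant $2^pH$.

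## 4. Length of the auxiliary search

From now on, as in [12], assume that

$$
D_*=\max\{\|x-x^*\|:\ f(x)\le f(x_0)\}
$$

is finite. By (3.3) and (3.4), $f(x_k)\le f(x_0)$ and $\|v_k-x^*\|\le R_0\le D_*$. Consequently,

$$
\|y-x^*\|\le D_*\ \text{ for all } y\in[x_k,v_k],\qquad \|u_k\|\le2D_*. \tag{4.1}
$$

In [12], step 4 is implemented by bisection. It starts from $\tau_1=0$ and $\tau_2=1$, with the points $T_1$ and $T_2$ rejected at steps 2 and 3. While (2.4) fails, it takes $\tau=\frac12(\tau_1+\tau_2)$ and $T\in\mathcal A(x_k+\tau u_k)$. The pair $(\tau,T)$ replaces $(\tau_1,T_1)$ if $\langle\nabla f(T),u_k\rangle\le0$, and replaces $(\tau_2,T_2)$ otherwise. After $i$ halvings, $\tau_2-\tau_1=2^{-i}$ and $b_1\le0<b_2$.

**Theorem 4.1.** *Let $\epsilon>0$, and suppose that all points $T_j$ met by the bisection satisfy $f(T_j)\ge f^*+\epsilon$. Then the number of halvings is at most*

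$$
\max\Big\{0,\ 2+\frac1p\log_2\frac{HD_*^{p+1}}{(1-\beta)\epsilon}\Big\}. \tag{4.2}
$$

*Proof.* Suppose that (2.4) fails after $i$ halvings, and let $g$ be the current value of $g_k$. For $j=1,2$,

$$
\epsilon\le f(T_j)-f^*\overset{(2.2)}{\le}\ell_{T_j}(y_j)-\ell_{T_j}(x^*)\overset{(4.1)}{\le}D_*\|\nabla f(T_j)\|.
$$

Hence $g\ge\epsilon/D_*$. Since $-\alpha b_1=(1-\alpha)b_2$, we also have

$$
-\alpha b_1=\tfrac12\big(\alpha|b_1|+(1-\alpha)|b_2|\big)\le\tfrac12\,g\,\|u_k\|\le gD_* .
$$

So the failure of (2.4) implies $\sigma g^q<2^{-i}gD_*$, and therefore

$$
2^i<\frac{D_*}{\sigma g^{1/p}}\le2\Big[\frac{HD_*^{p+1}}{(1-\beta)\epsilon}\Big]^{1/p}.
$$

Halving number $i+1$ is performed only after such a failure, which proves (4.2). $\square$

This is [12, Theorem 4.1] without the factor $\frac54$ inside the logarithm.

## 5. Second-order implementation

Let $p=3$ and $\beta>0$. Assume that $0<M_4=\sup_x\|D^4f(x)\|<\infty$, and take $H=3M_4$. For a center $y$, put $Q=\nabla^2f(y)$ and

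$$
F(z)=f(z)+Hd_4(z-y),\qquad \rho(z)=\tfrac12\langle Q(z-y),z-y\rangle+Hd_4(z-y).
$$

Let $z_*$ be the minimizer of $F$, and let $V(z,x)=\rho(x)-\rho(z)-\langle\nabla\rho(z),x-z\rangle$. The lower-level method of [12] is

$$
z_0=y,\qquad z_{j+1}=\arg\min_{x\in\mathbb E}\Big\{\langle\nabla F(z_j),x\rangle+\tfrac32V(z_j,x)\Big\}. \tag{5.1}
$$

It uses one Hessian of $f$. It stops when $z_j\in\mathcal A(y)$, that is, when $\|\nabla F(z_j)\|\le\beta\|\nabla f(z_j)\|$.

We use two standard properties of $d_4$. The first follows by differentiation, and the second is [11, Lemma 4.2.3]:

$$
\|h\|^2I\preceq\nabla^2d_4(h)\preceq3\|h\|^2I,\qquad d_4(h')\ge d_4(h)+\langle\nabla d_4(h),h'-h\rangle+\tfrac1{16}\|h'-h\|^4. \tag{5.2}
$$

The next lemma is known. Its first part comes from [13], and its second part is the usual analysis under relative smoothness [3, 9]. We reproduce the argument for completeness.

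**Lemma 5.1.** *We have $\frac12\nabla^2\rho\preceq\nabla^2F\preceq\frac32\nabla^2\rho$ on $\mathbb E$, and*

$$
\tfrac H{16}\|z_j-z_*\|^4\le\big(\tfrac23\big)^j\rho(z_*),\qquad j\ge0. \tag{5.3}
$$

*Proof.* Taylor's formula gives $\|\nabla^2f(y+th)-Q-tD^3f(y)[h]\|\le\frac12M_4t^2\|h\|^2$. Taking $t=\pm2$ and using $\nabla^2f\succeq0$, we get $\pm D^3f(y)[h]\preceq\frac12Q+M_4\|h\|^2I$. Then $t=1$ gives

$$
\pm\big(\nabla^2f(y+h)-Q\big)\preceq\tfrac12\big(Q+H\|h\|^2I\big)\preceq\tfrac12\nabla^2\rho(y+h).
$$

This is the first claim, since $\nabla^2F-\nabla^2\rho=\nabla^2f-Q$. Together with the optimality condition $\nabla F(z_j)=\frac32\big(\nabla\rho(z_j)-\nabla\rho(z_{j+1})\big)$, it implies

$$
\begin{aligned}
0\le F(z_{j+1})-F(z_*)&\le\langle\nabla F(z_j),z_{j+1}-z_*\rangle+\tfrac32V(z_j,z_{j+1})-\tfrac12V(z_j,z_*)\\
&=V(z_j,z_*)-\tfrac32V(z_{j+1},z_*).
\end{aligned}
$$

Finally, $V(z_0,z_*)=\rho(z_*)$, and $V(z_j,z_*)\ge\frac H{16}\|z_j-z_*\|^4$ by (5.2). $\square$

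Let $M_2=\max\{\|\nabla^2f(x)\|:\ \|x-x^*\|\le D_*\}$. To bound the stopping time, we measure all distances relative to the length of the exact proximal step.

**Theorem 5.2.** *Let $\|y-x^*\|\le D_*$ and $f(y)-f^*\ge\epsilon>0$. Then method (5.1) stops after at most*

$$
\Big\lceil\log_{3/2}\big(8K^5(288/\beta)^4\big)\Big\rceil \quad\text{steps, where}\quad K=\max\Big\{2,\ \frac{864\,M_2^3D_*^2}{M_4\,\epsilon^2}\Big\}. \tag{5.4}
$$

*Proof.* Since $\nabla F(y)=\nabla f(y)\ne0$, we have $r=\|z_*-y\|>0$. Put $\kappa=1+\frac{M_2}{Hr^2}$. On the ball $\|z-z_*\|\le r$, Lemma 5.1 and (5.2) give $\|\nabla^2F(z)\|\le\frac32(M_2+12Hr^2)\le18\kappa Hr^2$. Hence, on this ball,

$$
\|\nabla F(z)\|\le18\kappa Hr^2\|z-z_*\|. \tag{5.5}
$$

If $\|z-z_*\|\le\frac{\beta r}{288\kappa}$, then $\|z-y\|\ge\frac r2$, and

$$
\|\nabla F(z)\|\le\tfrac\beta{16}Hr^3,\qquad \|\nabla f(z)\|\ge H\|z-y\|^3-\|\nabla F(z)\|\ge\tfrac1{16}Hr^3 .
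$$

Thus every such $z$ is acceptable. Since $\rho(z_*)\le\frac12\kappa Hr^4$, inequality (5.3) gives $\|z_j-z_*\|^4\le8\kappa r^4(\frac23)^j$. So the method has stopped once $(\frac32)^j\ge8\kappa^5(288/\beta)^4$.

It remains to check that $\kappa\le K$. By convexity and (5.5) at $z=y$, we have $\epsilon\le D_*\|\nabla f(y)\|\le18\kappa Hr^3D_*$. If $\kappa>2$, then $\kappa Hr^2\le2M_2$, and

$$
\epsilon^2\le\frac{324\,D_*^2(\kappa Hr^2)^3}{\kappa H}\le\frac{864\,M_2^3D_*^2}{\kappa M_4}.\qquad\square
$$

For fixed $\beta$, the bound (5.4) is $O(\ln K)$. It is thus an explicit form of the logarithmic bound in $\frac1\epsilon$, $D_*$, $M_4$, and $M_2$ given in [12, Theorem 5.5].

By (4.1), every center used by method (2.3) lies within distance $D_*$ of $x^*$. Hence Theorems 4.1 and 5.2 apply until a point with residual below $\epsilon$ has been generated. For fixed $\beta$, finding an $\epsilon$-solution therefore requires at most:

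- $O\big(1+(M_4R_0^4/\epsilon)^{1/5}\big)$ iterations of method (2.3), by Theorem 3.1;
- $O\big(\ln(2+M_4D_*^4/\epsilon)\big)$ Hessians in each iteration, by Theorem 4.1;
- $O(\ln K)$ gradients for each Hessian, by Theorem 5.2.
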